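# Optimal Privacy–Speed Trade-off in Decentralized Linear Regression with Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking gradients with random matrices suggests that a network can pay for privacy with speed instead of accuracy. We determine this price, up to absolute constants, for linear regression with standard Gaussian regressors in dimension $L\ge2$. Each of $K$ agents holds $b$ samples, and the target lies in the unit ball. The estimate is computed from a public transcript that is $\varepsilon$-differentially private for every agent. We prove that any interactive protocol reaching error $\alpha\le10^{-4}$ with probability $2/3$ needs
$$K\ \gtrsim\ \frac{L^2\log(1/\alpha)}{\min\{\varepsilon,\varepsilon^2\}\,\min\{L,\,b+\varepsilon\}} .$$
Two least-mean-square algorithms attain this bound when $\alpha$ is at least the noise level and either $\varepsilon\le\min\{b,L\}$ or $\alpha\le e^{-\varepsilon}$. For $b=1$, the optimal convergence exponent is therefore quadratic in $\varepsilon$ all the way to $\varepsilon=L$. For $\varepsilon>1$, it is attained by masking each regressor once and reusing the masked copy. Repeated participation is essential: when $b=1$ and $\varepsilon=L\ge8$, protocols in which each agent speaks once lose a factor of order at least $L/\log L$ in the exponent.

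## 1 Introduction

Networked agents that estimate a common parameter must exchange quantities computed from their data. In least-mean-square (LMS) filtering (Sayed, 2014), these quantities are especially revealing, because each stochastic gradient is a multiple of a regressor.

Additive noise of fixed variance protects the gradients but destroys linear convergence. Multiplicative noise shrinks with the gradient and can avoid this effect. The paper *Dual Privacy Protection in Decentralized Learning* (Anonymous; DPP below) develops this idea through random matrix-step-sizes. Its Remark 5 concludes that there is an inherent trade-off between privacy and convergence speed. That conclusion rests on upper bounds for two particular algorithms. It leaves open how fast a private network can converge when every algorithm is allowed.

In this paper, we answer that question for the LMS model with standard Gaussian regressors and a common target, under pure differential privacy of the transcript. The answer is the exponent
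$$\rho=\frac{\min\{\varepsilon,\varepsilon^2\}\,\min\{L,\,b+\varepsilon\}}{L^2}. \tag{1}$$
For noiseless data and large $K$, the least error attainable with probability $2/3$ is $\exp(-\Theta(\rho K))$. Our contributions are the following.

- We prove that no protocol exceeds the exponent (1) by more than an absolute constant factor. This holds for all $L\ge2$, $b$ and $\varepsilon$, with arbitrary interaction and local computation. It improves the standard counting bound by the factor $L/\min\{L,b+\varepsilon\}$.
- We give two algorithms that together attain (1) down to the noise level. When $\varepsilon>\min\{b,L\}$, there is also a start-up cost independent of $\alpha$.
- For $b=1$, we show that masking each sample only once cannot attain (1) when $\varepsilon\gg\sqrt{L\log L}$.

## 2 Related Works

Multiplicative masks and random step-sizes were used for privacy by Harrane et al. (2016), Wang & Poor (2022) and DPP. These works analyze particular recursions.

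Lower bounds for locally private estimation were developed by Duchi et al. (2018), Duchi & Rogers (2019) and Barnes et al. (2020). Chen et al. (2025) treat regression with general designs. For regression, such bounds come from label noise and do not limit linear convergence. In the standard models, they scale with $\min\{\varepsilon^2,\varepsilon,L\}$, which is linear for $1\le\varepsilon\le L$.

Exponential rates are known in two neighboring settings. With a trusted curator, Asi et al. (2022) obtain the privacy cost $L\log(1/\alpha)/\varepsilon$ for interpolation problems with quadratic growth. For mean estimation with unboundedly many samples per user, Kent et al. (2024) obtain errors exponential in $K\varepsilon^2/L$. The latter corresponds to $b\ge L$ and $\varepsilon\le1$ in (1).

The closest lower bounds concern memory in low-noise or noiseless Gaussian regression (Sharan et al., 2019; OpenAI, 2026a,b). In particular, OpenAI (2026a) proves that $O(L^2)$ bits of memory force $\Omega(L\log(1/\alpha))$ samples. Our Theorem 3 is a privacy counterpart of that result. The device of revealing an independent projection of the target to the analyst appears in OpenAI (2026b). In Theorem 2, we use a projection of corank one and simulate the entire protocol from it.

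The analysis of this simulation builds on Klartag & Regev (2011), who combined spherical harmonics and moment inequalities to show that random equators sample large sets well. We need a version for $b$ vectors at once. We also need control of the logarithmic lower tail, which their theorem does not provide.

Joseph et al. (2019, 2020) separated sequential from fully interactive local privacy using pointer-chasing and related problems. Our separation concerns ordinary linear regression. The reuse of a masked regressor combines classical iterative refinement with memoization (Erlingsson et al., 2014).

## 3 Background and Motivation

Agent $k\in\{1,\dots,K\}$ holds a dataset $D_k$ of $b\ge1$ pairs
$$d_{k,i}=x_{k,i}^{\mathsf T}w^*+v_{k,i},\qquad i=1,\dots,b, \tag{2}$$
where $w^*\in\mathbb R^L$ and $L\ge2$. Throughout, $c$ and $C$ denote positive absolute constants, and $\bar b=\min\{b,L\}$.

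### 3.1 Protocols

A protocol is a finite sequence of public messages. Public coins and earlier messages determine the next speaker. Each message may depend on these, on the speaker's whole dataset and on its private coins. The transcript $T$ consists of the public coins and all messages, and the network estimate $\hat w$ is a function of $T$. A protocol on any graph has this form when all links are observed.

A protocol is **$\alpha$-accurate** if $\Pr(\|\hat w-w^*\|\le\alpha)\ge2/3$ whenever $\|w^*\|\le1$.

### 3.2 Privacy Model

A protocol is **$\varepsilon$-private** if an arbitrary change of one dataset changes the probability of every transcript event by a factor of at most $e^\varepsilon$. Grouping messages by speaker shows that, given the data, $T$ has density
$$\prod_{k=1}^K f_k(T,D_k),\qquad f_k(T,D)\le e^\varepsilon f_k(T,D'), \tag{3}$$
with respect to a data-independent measure. For real-valued messages, (3) holds up to null sets, which is all we use.

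This definition protects against an eavesdropper and against any coalition of other agents. It excludes secure aggregation, which relies on secrets unknown to the adversary.

The masks of DPP are not themselves $\varepsilon$-private, since they send a zero gradient to zero with certainty. We ask what speed is possible once the protection is made uniform over all datasets.

## 4 Proposed Methods

### 4.1 Proposed Algorithms

We use the spherical-cap mask of Duchi et al. (2018) and Bhowmick et al. (2018). Given $y\in\mathbb R^L$ and a radius $r$, it proceeds as follows.

1. If $0<\|y\|\le r$, choose $\omega=\pm y/\|y\|$ with probabilities $(1\pm\|y\|/r)/2$. Otherwise, choose $\omega$ uniformly on the unit sphere.
2. Draw a unit vector $z$ with density proportional to $1+(e^\varepsilon-1)\mathbf 1\{z^{\mathsf T}\omega\ge a\}$, where the cap has measure $e^{-\varepsilon}/2$.
3. Return $\mathcal R_{\varepsilon,r}(y)=rz/\kappa$, where $\mathbb E[z\mid\omega]=\kappa\omega$.

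This map is $\varepsilon$-private and rotation-equivariant, and it satisfies
$$\mathbb E\,\mathcal R_{\varepsilon,r}(y)=y\,\mathbf 1\{\|y\|\le r\},\qquad \kappa^2\ge c\min\{\varepsilon^2,\varepsilon,L\}/L. \tag{4}$$

Set $A=32$. Let $\operatorname{clip}$ denote truncation to $[-A,A]$, and let $\Pi$ denote projection onto the unit ball. Start from $w(0)=0$ and $s(0)=1$. In round $t$, a pool of $n$ agents computes
$$c_{k,i}(t)=\operatorname{clip}\big((d_{k,i}-x_{k,i}^{\mathsf T}w(t))/s(t)\big)$$
and publishes vectors $y_k(t)$. The network then performs
$$\begin{cases}
\psi(t)=\Pi\big(\frac1n\sum_k y_k(t)\big), &\text{(combination)}\\[1mm]
w(t+1)=w(t)+s(t)\psi(t), &\text{(update)}\\[1mm]
s(t+1)=2s(t)\ \text{ if }\|\psi(t)\|>\frac34,\ \text{ else }\max\{s(t)/2,\alpha\}. &\text{(rescaling)}
\end{cases}\tag{5}$$
There are $M=\lceil6\log_2(16/\alpha)\rceil$ rounds. The output is $w(t)$ for a public, uniformly random $t\in\{0,\dots,M-1\}$. The two algorithms differ in their protection step.

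- **FM-LMS (fresh masks).** Every round uses a new pool, and
$$y_k(t)=\mathcal R_{\varepsilon,r}\Big(\frac1{\bar b}\sum_{i\le\bar b}c_{k,i}(t)x_{k,i}\Big),\qquad r=2A^3\sqrt{L/\bar b}. \tag{6}$$

- **RM-LMS (reused masks, $\varepsilon>1$).** Each pool serves for $\lfloor\varepsilon\rfloor$ rounds. On joining, agent $k$ publishes $z_k=\mathcal R_{\varepsilon/2,r}(x_{k,1})$ with $r=A^2\sqrt L$. In each round, it draws a private $U_k(t)$ uniformly from $[-1,1]$ and publishes
$$\beta_k(t)=5A\operatorname{sign}\big(c_{k,1}(t)-5A\,U_k(t)\big),\qquad y_k(t)=\beta_k(t)z_k. \tag{7}$$

**Remark 1** (*Protection mechanisms*) An LMS gradient is a regressor times a residual, and only the residual changes as the estimate improves. RM-LMS spends half its budget on the regressor and half on $\lfloor\varepsilon\rfloor$ residual bits. For $1<\varepsilon\le L$, each half contributes a factor $\varepsilon$ to the speed. Both algorithms need one network-wide sum per round, which a spanning tree supplies on any connected graph.

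### 4.2 Convergence and Privacy Analysis

**Assumption 1** (*Regressors*) The vectors $x_{k,i}$ are independent $\mathcal N(0,I_L)$.

**Assumption 2** (*Measurement noise*) The variables $v_{k,i}$ are i.i.d., independent of the regressors, and satisfy $\mathbb Ev_{k,i}^2\le\sigma^2$. Their law does not depend on $w^*$, and $\sigma=0$ is allowed.

**Theorem 1 (Convergence and privacy of FM-LMS and RM-LMS)** Under Assumptions 1–2, let $0<\alpha\le1/2$ and $\alpha\ge\sigma$. For a suitable pool size, the following hold.

- If $\varepsilon\le\bar b$, then FM-LMS is $\varepsilon$-private and $\alpha$-accurate with at most $C\log(1/\alpha)/\rho$ agents.
- If $\varepsilon>\bar b$, then RM-LMS is $\varepsilon$-private and $\alpha$-accurate with at most $C(\log(1/\alpha)+\varepsilon)/\rho$ agents.

*Proof:* See Appendix A.

**Theorem 2 (Speed limit for all private protocols)** Under Assumptions 1–2, let $\varepsilon>0$ and $0<\alpha\le10^{-4}$. Every $\varepsilon$-private, $\alpha$-accurate protocol satisfies
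$$K\ge c\,\frac{\log(1/\alpha)}{\rho}. \tag{8}$$
Consequently, the least number of agents is $\Theta(\log(1/\alpha)/\rho)$ if, in addition, $\alpha\ge\sigma$ and either $\varepsilon\le\bar b$ or $\alpha\le e^{-\varepsilon}$.

*Proof:* See Appendix B.

**Remark 2** (*Origin of the exponent*) Suppose that all regressors in the network were orthogonal to one random direction $u$. The data would then say nothing about $u^{\mathsf T}w^*$. When $b+\varepsilon$ is a small fraction of $L$, we show that this change moves the transcript by only $O(\rho)$ nats per agent. Learning $u^{\mathsf T}w^*$ to relative precision $\alpha$ requires order $\log(1/\alpha)$ nats.

For $\varepsilon\le1$ and $b\le L/2$, the proof gives the explicit bound
$$K\ge\frac{(L-1)(L-b)}{48\,b\,\varepsilon^2}\log\frac1\alpha . \tag{9}$$

**Remark 3** (*Protecting the network estimate*) The second goal of DPP, hiding the estimate, can be met without changing the exponent. Let the agents share a secret initial point $w(0)\sim\mathcal N(0,R^2I_L)$ with $R\ge1$. The messages depend on $w^*$ only through $w^*-w(0)$. For an outsider, any two targets in the unit ball therefore give transcripts within total variation $1/R$.

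In Appendix A.2, the initial potential then satisfies $\mathbb E\ell_0\le\log_2(33R^2L/\alpha)$. After enlarging $M$ accordingly, Theorem 1 holds with $\log(RL/\alpha)$ in place of $\log(1/\alpha)$.

### 4.3 Necessity of Reusing Samples

**Theorem 3 (Speed limit for one-message protocols)** Under Assumptions 1–2, let $b=1$, $L\ge8$ and $0<\alpha\le1/2$. If every agent speaks at most once, then an $\varepsilon$-private, $\alpha$-accurate protocol satisfies
$$K\ge c\,\frac{L^2\log(1/\alpha)}{\varepsilon+L\log L}. \tag{10}$$

*Proof:* See Appendix C.

**Remark 4** (*Size of the separation*) Take $b=1$, $\varepsilon=L\ge8$ and $\sigma\le\alpha\le e^{-L}$. RM-LMS needs $O(\log(1/\alpha))$ agents. One-message protocols need $\Omega(L\log(1/\alpha)/\log L)$ agents, even when each message depends on all earlier ones.

## 5 Applications

### 5.1 Adaptive Filtering

Suppose that $K$ agents each receive one sample per iteration. Each sample passes once through an $\varepsilon$-private mask, with $\varepsilon\le1$, and all later computation uses only masked values. This is the architecture of DPP with a private mask.

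A run of $N$ iterations is then a protocol with $KN$ agents and $b=1$. By (9), accuracy $\alpha\le10^{-4}$ requires
$$N\ge\frac{(L-1)^2\log(1/\alpha)}{48K\varepsilon^2},$$
whatever the step-sizes, combination matrix and protection vectors. For $\alpha\ge\sigma$, FM-LMS uses the same order of samples in total.

### 5.2 Distributed Learning

The lower bounds (8)–(10) hold whenever each label is a fixed randomized function of $x^{\mathsf T}w^*$. Indeed, an agent with a noiseless label can generate such a label itself. This covers logistic regression, phase retrieval and single neurons with standard Gaussian inputs.

## 6 Conclusion

For Gaussian linear regression with an $\varepsilon$-private public transcript, the optimal convergence exponent is (1), up to absolute constants. We have not determined whether the start-up term $\varepsilon/\rho$ in Theorem 1 is necessary. The exact one-message exponent for $1\ll\varepsilon\ll L$ also remains open. Our matching upper bounds do not cover accuracy below the noise level or other regressor laws.

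## Appendix A: Proof of Theorem 1

### A.1 Accuracy of One Round

We first verify the bound on $\kappa$ in (4). For $z$ uniform on the sphere,
$$\kappa\ge\tfrac13(1-e^{-\varepsilon})\,\mathbb E[z_1\mid z_1\ge a]\ge\tfrac13(1-e^{-\varepsilon})\max\{a,c/\sqrt L\}.$$
The claim follows from the standard estimate $\Pr(z_1\ge a)\ge ce^{-CLa^2}$ for $0\le a\le1/2$.

Write $\Delta=w^*-w(t)$ and $s=s(t)$, so that $s\ge\alpha\ge\sigma$. Call round $t$ *good* if
$$\|\psi(t)-\Pi(\Delta/s)\|\le1/8. \tag{S1}$$

**Lemma 1** Take $n=\lceil CL^2/(\bar b\min\{\varepsilon,\varepsilon^2\})\rceil$ for FM-LMS with $\varepsilon\le\bar b$, and $n=\lceil CL^2/\min\{\varepsilon,L\}\rceil$ for RM-LMS. If $C$ is large enough, every round is good with probability at least $47/48$.

*Proof.* We bound the effects of clipping, truncation and fluctuation in turn.

*Clipping.* For fixed $(\Delta,s)$, Gaussian integration by parts gives
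$$h:=\mathbb E\big[x\operatorname{clip}((x^{\mathsf T}\Delta+v)/s)\big]=\frac\Delta s\Pr(|x^{\mathsf T}\Delta+v|\le As).$$
Put $\tau=\|\Delta\|/s$, and let $\zeta$ be standard normal. The last probability is at least $(1-4/A^2)\Pr(\tau|\zeta|\le A/2)$. The distribution function of $|\zeta|$ is concave, so
$$\tau\Pr(\tau|\zeta|\le A/2)\ge\min\{\tau,1\}(1-4/A^2).$$
Hence
$$\|\Pi(h)-\Pi(\Delta/s)\|\le8/A^2. \tag{S2}$$

*Truncation.* Let $G$ be the argument of the mask in (6). Then $\mathbb E\|G\|^2\le2A^2L/\bar b$, so $\Pr(\|G\|>r)\le A^{-4}$. Also, $\mathbb E(a^{\mathsf T}G)^2\le A^2$ for every unit vector $a$. Cauchy–Schwarz and (4) give
$$\|\mathbb Ey_k-h\|\le1/A. \tag{S3}$$
In (7), for fixed $(\Delta,s)$, the variables $\beta_k$ and $z_k$ are independent given the sample, and $\beta_k$ has conditional mean $c_{k,1}$. Since $\Pr(\|x\|>r)\le A^{-4}$, (S3) holds again.

The map $\Pi$ is nonexpansive, and $8/A^2+1/A<1/16$. It therefore suffices to show that the pool average is within $1/16$ of this mean with probability $47/48$.

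*Fluctuation in FM-LMS.* The pool is independent of $(\Delta,s)$. The mean squared deviation is at most $r^2/(\kappa^2n)$, and Chebyshev's inequality applies.

*Fluctuation in RM-LMS.* Now $(\Delta,s)$ depends on the pool, so we bound the deviation uniformly over $(\Delta,s)$. The vectors $\hat z_k=\kappa z_k/r$ are independent and uniform on the sphere. Let $Z$ have these vectors as rows. Since $n\ge L$, we have $\mathbb E\|Z\|_{\rm op}\le C\sqrt{n/L}$ (Vershynin, 2018, Theorem 4.6.1).

If $|U_k|>1/5$, the sign in (7) does not depend on $(\Delta,s)$. If $|U_k|<1/5$, it equals $\operatorname{sign}(x_{k,1}^{\mathsf T}\Delta+v_{k,1}-5AsU_k)$. These signs form a class of VC dimension at most $L+2$.

Condition on the samples, masks and $U_k$, and introduce independent uniform signs $\xi_k$. For a unit vector $a$, set
$$\Xi(a)=\sup_{\Delta,s}\Big|\sum_k\xi_k\,(a^{\mathsf T}\hat z_k)\,\beta_k\Big|.$$
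A class of VC dimension $d$ has $L^2$ covering numbers at most $(C/\delta)^{Cd}$ under every probability measure (Vershynin, 2018, Section 8.3). Apply this with weights $(a^{\mathsf T}\hat z_k)^2/\|Za\|^2$. Dudley's inequality gives $\mathbb E_\xi\Xi(a)\le C\sqrt L\|Za\|$.

By bounded differences, $\Xi(a)-\mathbb E_\xi\Xi(a)$ is sub-Gaussian with parameter $C\|Za\|$. Taking the maximum over a $1/2$-net of size at most $5^L$ and using symmetrization, we obtain
$$\mathbb E\sup_{\Delta,s}\Big\|\frac1n\sum_k(y_k-\mathbb Ey_k)\Big\|\le\frac{Cr\sqrt L}{\kappa n}\,\mathbb E\|Z\|_{\rm op}\le\frac{CL}{\sqrt{n\min\{\varepsilon,L\}}}.$$
Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 1

*Privacy.* In FM-LMS, each agent makes one $\varepsilon$-private release. In RM-LMS, the release of $z_k$ costs $\varepsilon/2$. Each value of each later bit has conditional probability in $[2/5,3/5]$, so the bit costs at most $\log(3/2)<1/2$. The total is at most $\varepsilon$.

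*Accuracy.* Define $E=\|\Delta\|$ and $\Psi=\max\{s,16E^2/s\}$. Then $\Psi\ge\alpha$ and $E\le\Psi/4$. Primes denote values after the round. In a good round, there are three cases.

- If $E\le5s/8$, then $E'\le s/8$ and $s'=\max\{s/2,\alpha\}$. Hence $\Psi'=s'$.
- If $5s/8<E\le s$, then $E'\le s/8$ and $s/2\le s'\le2s$. Hence $\Psi'\le2s\le\Psi/2$.
- If $E>s$, then $s'=2s$ and $E'\le E$. Hence $\Psi'\le\Psi/2$.

In every round, $E'\le E+s$ and $s/2\le s'\le2s$, so $\Psi'\le68\Psi$.

Let $\ell_t=\log_2(\Psi_t/\alpha)\ge0$. A good round gives $\ell_{t+1}\le\max\{\ell_t-1,0\}$, and any other round increases $\ell_t$ by at most $7$. If $B$ rounds are not good, then at most $\ell_0+8B$ indices $t<M$ have $\ell_t\ge1$.

Since $\ell_0\le\log_2(16/\alpha)\le M/6$ and $\mathbb EB\le M/48$, the output index has $\ell_t<1$ with probability at least $2/3$. On that event, $E\le\alpha/2$.

*Number of agents.* FM-LMS uses $nM$ agents, and $n\le C/\rho$ when $\varepsilon\le\bar b$. RM-LMS uses at most $n(1+2M/\varepsilon)$ agents, and $n\le C\varepsilon/\rho$ when $\varepsilon>\bar b$. ∎

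## Appendix B: Proof of Theorem 2

In B.1–B.3, assume $b\le L/2$. Let $X\in\mathbb R^{L\times b}$ be standard Gaussian with column span $W$. Given $X$, draw $u$ uniformly from the unit sphere of $W^\perp$. Then $u$ is uniform on $S^{L-1}$. Let $Q_u$ be the conditional law of $X$ given $u$.

For a function $g$ with $e^{-\varepsilon}\le g\le e^\varepsilon$ and $\mathbb Eg(X)=1$, define
$$F(u)=\mathbb E[g(X)\mid u]. \tag{S4}$$
Our goal is to bound $\mathbb E[-\log F(u)]$. Norms of functions are taken with respect to probability measures, and are $L^2$ norms unless indicated.

### B.1 Harmonic Components

For even $k$, write $m_k(n)=n(n+2)\cdots(n+k-2)$ for the $k$th moment of the norm of a standard Gaussian vector in $\mathbb R^n$. Set $r_j=m_{2j}(b)/m_{2j}(L-b)$, which is nonincreasing in $j$. Let $F_j$ be the spherical harmonic component of $F$ of degree $2j$.

**Lemma 2** We have $F=1+\sum_{j\ge1}F_j$. For all $J\ge1$ and $1\le j\le L/2$,
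$$\sum_{i\ge J}\|F_i\|^2\le\frac{r_J}{L-1}\|g-1\|^2, \tag{S5}$$
$$\|F_j\|\le\left(\frac{66\sqrt{(\varepsilon+2j)(b+\varepsilon+2j)}}{L}\right)^{j}. \tag{S6}$$

*Proof.* Let $Y$ be a homogeneous harmonic polynomial of degree $k$. Denote its averages over the unit spheres of $W^\perp$ and $W$ by $SY$ and $S'Y$. By (S4),
$$\mathbb E[F(u)Y(u)]=\mathbb E[g\,SY]. \tag{S7}$$
If $k$ is odd, then $SY=0$, so $F$ has no odd components. Now let $k=2j\ge2$.

*Second moments.* The standard Gaussian mean of $Y$ on a subspace $V$ is $(\nabla_V^2)^jY/(2^jj!)$, where $\nabla^2_V$ is the Laplacian along $V$. Harmonicity gives $(\nabla^2_{W^\perp})^jY=(-\nabla^2_W)^jY$. Thus
$$SY=(-1)^jr_j\,S'Y. \tag{S8}$$

We use two consequences of the Funk–Hecke theorem (Groemer, 1996). First, harmonics of different degrees are uncorrelated when evaluated at a rotation-invariant pair of unit vectors. Second, for a uniformly random orthonormal pair $(u,u')$,
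$$\mathbb E[Y(u)Y(u')]=(-1)^j\prod_{i=1}^j\frac{2i-1}{L+2i-3}\;\|Y\|^2 .$$
The left side equals $\mathbb E[SY\,S'Y]$. By (S8), $\|SY\|^2\le r_j\|Y\|^2/(L-1)$.

The functions $SF_j$ are mutually orthogonal and have mean zero. By (S7), $\mathbb E[(g-1)SF_j]=\|F_j\|^2$. Bessel's inequality now gives (S5).

*Higher moments.* Define $H(X)=\mathbb E_\zeta Y(X\zeta)$, where $\zeta\sim\mathcal N(0,I_b)$. Given $W$, the vector $X\zeta$ is rotation-invariant in $W$, and its norm has $k$th moment $m_k(b)m_k(L)$. Together with (S8), this gives
$$SY=\frac{(-1)^j\,\mathbb E[H\mid W]}{m_k(L)\,m_k(L-b)}. \tag{S9}$$

Write $Y(y)=\langle\Theta,y^{\otimes k}\rangle$, where $\Theta$ is symmetric and traceless. Then $k!\|\Theta\|^2=m_{2k}(L)\|Y\|^2$, with the Hilbert–Schmidt norm on the left. Because $\Theta$ is traceless, the products in $Y(X\zeta)$ may be replaced by Wick products in $X$.

For even $q$, the diagram formula (Janson, 1997, Chapter 3) gives
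$$\mathbb EH^q=\sum_{\mathcal G}\Theta(\mathcal G)\;\mathbb E\prod_{(a,a')\in\mathcal G}\zeta_a^{\mathsf T}\zeta_{a'} .$$
Here $\zeta_1,\dots,\zeta_q$ are independent copies of $\zeta$. The sum runs over perfect matchings of the slots of $q$ copies of $\Theta$, with no edge inside a copy. The number $\Theta(\mathcal G)$ is the corresponding contraction.

Repeated Cauchy–Schwarz gives $|\Theta(\mathcal G)|\le\|\Theta\|^q$. Every expectation in the sum is nonnegative, since it expands into Gaussian monomials with nonnegative coefficients.

By the same diagram formula, the sum of these expectations is the $q$th moment of
$$\mathbb E_\zeta\,{:}(z^{\mathsf T}\zeta)^k{:}\;=\;\mathbb E_{\zeta,z'}\big((z+\mathrm iz')^{\mathsf T}\zeta\big)^k=(k-1)!!\;\mathbb E_{z'}\big(\|z\|^2-\|z'\|^2+2\mathrm iz^{\mathsf T}z'\big)^j,$$
where $z,z'$ are independent $\mathcal N(0,I_b)$ and colons denote the Wick power in $z$.

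The real and imaginary parts in the last bracket are each distributed as $2z^{\mathsf T}z'$. For $p=qj$, we have $\mathbb E(z^{\mathsf T}z')^p=(p-1)!!\,m_p(b)\le(p(b+p))^{p/2}$. Jensen's inequality and $(k-1)!!\le\sqrt{k!}$ yield
$$\|H\|_q\le\sqrt{m_{2k}(L)}\,\big(4\sqrt{p(b+p)}\big)^j\|Y\|.$$
For $k\le L$, we have $\sqrt{m_{2k}(L)}\le(3L)^j$ and $m_k(L)m_k(L-b)\ge(L^2/2)^j$. Hence (S9) gives
$$\|SY\|_q\le\big(24\sqrt{p(b+p)}/L\big)^j\|Y\|. \tag{S10}$$

Choose $q=2\lceil\varepsilon/(2j)\rceil$. Then $p\le\varepsilon+2j$ and $\|g\|_{q/(q-1)}\le e^{\varepsilon/q}\le e^j$. Hölder's inequality in (S7), with $Y=F_j$, proves (S6). ∎

### B.2 The Logarithm of a Nearly Constant Polynomial

A variance bound is not enough for large $\varepsilon$, because $F$ may be as small as $e^{-\varepsilon}$. The next lemma controls the lower tail by restricting to great circles.

**Lemma 3** Let $\Phi=1+\sum_{j=1}^JY_j$, where $Y_j$ is a real spherical harmonic of degree $2j$. If $\delta=\sum_je^{9j}\|Y_j\|\le1/6$, then $\mathbb E[-\log|\Phi(u)|]\le42\delta^2$.

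*Proof.* Let $u,u'$ be independent and uniform on the sphere. Let $\Gamma(\theta)$ be the unit-speed great circle starting at $u$ in the direction of $u'$. For each fixed $\theta$, the point $\Gamma(\theta)$ is uniform.

The function $G=\Phi\circ\Gamma$ is a trigonometric polynomial, and so it extends to complex $\theta$. Set
$$D=\sup_{|\operatorname{Im}\theta|\le4}|G(\theta)-1|.$$
Since $Y_j\circ\Gamma$ has degree at most $2j$, its supremum on this strip is at most $e^{8j}\sqrt{4j+1}\le e^{9j}$ times its $L^2$ norm on the circle. Minkowski's inequality gives $\mathbb ED^2\le\delta^2$.

Almost surely, $G\not\equiv0$. The function $U=\log(1+D)-\log|G|$ is then nonnegative and superharmonic on the strip. Its mean $\bar U(y)$ over a period at height $y$ is concave, by Jensen's formula.

For real $\theta_0$, the disc of radius $4$ about $\theta_0$ contains $[\theta_0-\pi,\theta_0+\pi]\times[-2,2]$. Therefore
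$$U(\theta_0)\ge\frac{2\pi}{16\pi}\int_{-2}^2\bar U(y)\,dy\ge\frac{\bar U(0)}4 .$$
Write $\log^-y=\max\{0,-\log y\}$, $Z=\log^-|\Phi(u)|$ and $Z'=\log^-|\Phi(u')|$. Both $u$ and $u'$ lie on the circle, and $\log^-|G|\le U$. Thus
$$\frac1{2\pi}\int_0^{2\pi}\log^-|G|\,d\theta\le4D+4\min\{Z,Z'\}. \tag{S11}$$

Let $V=\mathbb E[Z\,\mathbf 1\{Z>\log2\}]$. This is finite, because the logarithm of a polynomial that does not vanish identically on the sphere is integrable. The circle contains a point with $|G|<1/2$ only if $D>1/2$, and $\Pr(D>1/2)\le4\delta^2$. Using (S11) and the independence of $Z$ and $Z'$, we get
$$\begin{aligned}V&\le\mathbb E\big[\mathbf 1\{D>\tfrac12\}(4D+4\min\{Z,Z'\})\big]\\&\le8\delta^2+16\delta^2\log2+4V\Pr(Z'>\log2)\le20\delta^2+16\delta^2V .\end{aligned}$$
Hence $V\le40\delta^2$.

Finally, every real $y\ne0$ satisfies
$$-\log|y|\le(1-y)+2(y-1)^2+\mathbf 1\{|y|<\tfrac12\}\log^-|y| .$$
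Take expectations with $y=\Phi(u)$, using $\mathbb E\Phi=1$. ∎

### B.3 The Cost of Removing One Direction

**Lemma 4** If $\varepsilon\le1$, then
$$\mathbb E[-\log F(u)]\le\frac{12\,b\,\varepsilon^2}{(L-1)(L-b)}. \tag{S12}$$
There is also an absolute $c_0\in(0,1/2)$ such that, if $\varepsilon>1$ and $b+\varepsilon\le c_0L$, then
$$\mathbb E[-\log F(u)]\le C\,\frac{\varepsilon(b+\varepsilon)}{L^2}. \tag{S13}$$

*Proof.* If $\varepsilon\le1$, then $F\ge1/e$, so $-\log F\le1-F+4(F-1)^2$. Also, $\|g-1\|^2\le3\varepsilon^2$. Thus (S5) with $J=1$ gives (S12).

For (S13), set $\eta^2=\varepsilon(b+\varepsilon)/L^2$, so that $1/L\le\eta\le c_0$. Take $J=\lceil c_0L\rceil\le2c_0L$ and $\Phi=1+\sum_{j\le J}F_j$.

Let $a_j$ denote the bracket in (S6). For $j\le J$, we have both $a_j\le330c_0$ and $a_j\le198j\eta$. If $c_0$ is small enough, then $e^9a_j\le1/2$ and
$$\sum_{j\le J}e^{9j}\|F_j\|\le198e^9\eta\sum_{j\ge1}j\,2^{1-j}\le C\eta\le1/6 .$$
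Lemma 3 gives $\mathbb E[-\log|\Phi|]\le C\eta^2$.

Since $F\ge e^{-\varepsilon}$, we have $|\Phi|\le F(1+e^\varepsilon|F-\Phi|)$. Therefore
$$-\log F\le-\log|\Phi|+e^\varepsilon|F-\Phi| .$$
For small $c_0$, we also have $r_J\le(10c_0)^J\le e^{-5c_0L}$. By (S5) and $\|g-1\|^2\le e^\varepsilon$,
$$e^\varepsilon\,\mathbb E|F-\Phi|\le e^{3\varepsilon/2}\sqrt{r_J}\le e^{-c_0L}\le C/L^2\le C\eta^2 .$$
This proves (S13). ∎

### B.4 Proof of Theorem 2

We may assume that the labels are noiseless, because agents can add noise themselves without affecting privacy. Draw $w^*\sim\mathcal N(0,I_L/(16L))$, so that $\Pr(\|w^*\|\le1)\ge15/16$. For any event $\mathcal E$, data processing gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2. \tag{S14}$$

**Case I: $b+\varepsilon\le c_0L$, or else $\varepsilon\le1$ and $b\le L/2$.** Draw a uniform unit vector $u$ independently of $w^*$. Under $\mathbb P$, run the protocol on genuine data, independently of $u$. Under $\mathbb Q$, draw the regressor matrices $X_k$ independently from $Q_u$, and run the protocol with labels $X_k^{\mathsf T}w^*$.

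For fixed $(T,w^*)$, define
$$g_k(X)=\frac{f_k(T,(X,X^{\mathsf T}w^*))}{\mathbb E_{X'}f_k(T,(X',X'^{\mathsf T}w^*))},$$
where $X'$ is standard Gaussian. By (3), $g_k$ has mean one and takes values in $[e^{-\varepsilon},e^\varepsilon]$. Let $F^{(k)}$ be the function (S4) associated with $g_k$.

The product form (3) gives $d\mathbb Q/d\mathbb P=\prod_kF^{(k)}(u)$. Under $\mathbb P$, the vector $u$ is independent of $(T,w^*)$. Lemma 4 therefore applies to each factor, and
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\sum_k\mathbb E\big[-\log F^{(k)}(u)\big]\le CK\rho. \tag{S15}$$

Let $\mathcal E=\{|u^{\mathsf T}(\hat w-w^*)|\le4\alpha/\sqrt L\}$. Accuracy and Markov's inequality over $u$ give
$$\mathbb P(\mathcal E)\ge\tfrac{15}{16}\cdot\tfrac23\cdot\tfrac{15}{16}>\tfrac12 .$$
Under $\mathbb Q$, every regressor is orthogonal to $u$. Hence $u^{\mathsf T}w^*\sim\mathcal N(0,1/(16L))$ is independent of $(u,T)$, and $\mathbb Q(\mathcal E)\le13\alpha$.

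For $\alpha\le10^{-4}$, (S14) shows that the divergence is at least $\frac14\log(1/\alpha)$. Together with (S15), this proves (8). Using the constant in (S12) proves (9).

**Case II: $b+\varepsilon>c_0L$.** Under $\mathbb Q$, now generate the data with target $0$, independently of $w^*$. By (3), the divergence is again a sum of $K$ terms. Given $w^*$, the $k$th term is the divergence between the genuine transcript law and the law obtained when only agent $k$ uses target $0$. Their likelihood ratio lies in $[e^{-\varepsilon},e^\varepsilon]$, so this term is at most $\min\{\varepsilon,\varepsilon^2\}$.

Let $\mathcal E=\{\|\hat w-w^*\|\le\alpha\}$. Then $\mathbb P(\mathcal E)>1/2$. The unit ball has volume at most $(2\pi e/L)^{L/2}$, so $\mathbb Q(\mathcal E)\le(7\alpha)^L$. By (S14),
$$K\min\{\varepsilon,\varepsilon^2\}\ge\frac L4\log\frac1\alpha .$$
In this case, $\rho\ge c_0\min\{\varepsilon,\varepsilon^2\}/L$, which proves (8).

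The last assertion of the theorem follows from Theorem 1. ∎

## Appendix C: Proof of Theorem 3

### C.1 Projections of a Spread-Out Measure

The following moment computation is of the type introduced by Drury (1984).

**Lemma 5** Let $L\ge8$ and $p=\lceil L/4\rceil$. Let $\mu$ be an absolutely continuous measure on the unit ball that gives mass at most $t^{L/2}$ to every ball of radius $t$. Let $h(x,\cdot)$ be the density of its image under $w\mapsto x^{\mathsf T}w$. For $x\sim\mathcal N(0,I_L)$,
$$\mathbb E_x\int h(x,y)^p\,dy\le10^p .$$

*Proof.* Lebesgue differentiation and Fatou's lemma bound the left side by
$$\liminf_{\delta\downarrow0}\,(2\delta)^{1-p}\int\Pr\big(|x^{\mathsf T}(w_j-w_1)|\le\delta\text{ for }2\le j\le p\big)\,d\mu^{\otimes p}.$$
Let $V_j$ be the affine span of $w_1,\dots,w_{j-1}$. Bounding the joint Gaussian density by its maximum, we see that this is at most
$$\int\prod_{j=2}^p\frac1{\sqrt{2\pi}\operatorname{dist}(w_j,V_j)}\,d\mu^{\otimes p}. \tag{S16}$$

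Each $V_j$ has dimension at most $L/4$. For $t\le1$, the points of the unit ball within distance $t$ of $V_j$ can be covered by at most $(3/t)^{L/4}$ balls of radius $2t$. Their mass is at most $(12t)^{L/4}$. Since $\mu$ has total mass at most one,
$$\int\frac{d\mu(w)}{\operatorname{dist}(w,V_j)}\le12+\int_{12}^\infty(12/v)^2\,dv=24 .$$
Integrate (S16) successively in $w_p,\dots,w_1$, and use $24/\sqrt{2\pi}<10$. ∎

### C.2 Proof of Theorem 3

Again assume noiseless labels. For $\phi\ge0$, define
$$\|\phi\|_*=\sup_{a\in\mathbb R^L,\ r>0}r^{-L/2}\int_{B(a,r)}\phi(w)\,dw .$$
For a partial transcript, let $\phi(w)$ be the probability that the rest of the protocol succeeds when the target is $w$. At termination, $\phi=\mathbf 1_{B(\hat w,\alpha)}$. Thus $\|\phi\|_*=\omega_L\alpha^{L/2}$, where $\omega_L$ is the volume of the unit ball.

Consider one step backward. The speaker has not spoken before, so its sample is independent of the past given $w$. By (3), its message $m$ has a density $f(m\mid x,d)\le e^\varepsilon$ with respect to some probability measure $\nu$. If $\phi_m$ is the success function after message $m$, then
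$$\phi(w)=\int\mathbb E_x\big[f(m\mid x,x^{\mathsf T}w)\big]\phi_m(w)\,\nu(dm).$$

Suppose that $\|\phi_m\|_*\le\Lambda$ for all $m$, and fix a ball $B(a,r)$. Restrict $\phi_m(w)\,dw/(\Lambda r^{L/2})$ to this ball and transport it to the unit ball. The resulting measure satisfies the hypothesis of Lemma 5. Its projection density $h_m(x,y)$ vanishes for $|y|>\|x\|$, and
$$\frac1{\Lambda r^{L/2}}\int_{B(a,r)}\phi=\int\nu(dm)\,\mathbb E_x\int_{|y|\le\|x\|}f(m\mid x,x^{\mathsf T}a+ry)\,h_m(x,y)\,dy .$$

The measure against which $h_m$ is integrated has total mass $2\mathbb E\|x\|\le2\sqrt L$. Hölder's inequality, the bound $f\le e^\varepsilon$ and Lemma 5 bound the right side by $20\sqrt L\,e^{\varepsilon/p}$. Hence
$$\|\phi\|_*\le20\sqrt L\,e^{4\varepsilon/L}\Lambda .$$

There are at most $K$ steps, and averaging over public coins preserves the resulting bound. Accuracy implies that the initial success function has norm at least $\frac23\omega_L$. Therefore
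$$\tfrac23\,\alpha^{-L/2}\le\big(20\sqrt L\,e^{4\varepsilon/L}\big)^K .$$
Taking logarithms gives (10). ∎
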